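# A Short Proof of Strong Convergence for the Multi-Step Inertial Regularized Popov Method with Generalized Lipschitzian Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Gao and Jiang proved that a multi-step inertial regularized Popov method converges strongly to the solution of a hierarchical variational inequality problem in a real Hilbert space. In their theorem, the lower-level problem is solvable and has a monotone Lipschitzian mapping, and the upper-level mapping is hemicontinuous, generalized Lipschitzian and strongly monotone. We give a short proof of this theorem from one energy inequality and one choice of subsequence. It uses neither the Tikhonov regularization path nor a preliminary bound on the iterates. It also needs less of the parameters: the regularization parameters $\alpha_n$ tend to zero and have divergent sum, the inertial terms are $o(\alpha_n)$, and the step-size constant is less than $1/2$.

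**Keywords:** hierarchical variational inequality problem; Popov's method; generalized Lipschitzian mapping; multi-step inertia; strong convergence

**MSC:** 47H05; 47J20; 47J25; 65K15

## 1. Introduction

Throughout, $\mathcal C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. The variational inequality problem for a mapping $A:\mathcal H\to\mathcal H$ asks for $x\in\mathcal C$ with

$$\langle Ax,y-x\rangle\ge 0,\quad\forall y\in\mathcal C. \tag{1}$$

Its solution set is written $\mathrm{VI}(A,\mathcal C)$. A second mapping $F:\mathcal H\to\mathcal H$ can be used to select one of the solutions. This leads to the hierarchical variational inequality problem (HVIP), which asks for $w^*\in\mathrm{VI}(A,\mathcal C)$ with

$$\langle Fw^*,x-w^*\rangle\ge0,\quad\forall x\in\mathrm{VI}(A,\mathcal C). \tag{2}$$

For monotone Lipschitzian $A$, the classical method for (1) is Korpelevich's extra-gradient method [1],

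$$z_n=P_{\mathcal C}(w_n-\lambda Aw_n),\qquad w_{n+1}=P_{\mathcal C}(w_n-\lambda Az_n).$$

Popov [2] saved one evaluation of $A$ per iteration by reusing the previous value:

$$z_n=P_{\mathcal C}(w_n-\lambda Az_{n-1}),\qquad w_{n+1}=P_{\mathcal C}(w_n-\lambda Az_n).$$

Malitsky and Semenov [3] replaced the second projection by a projection onto a half-space, and Hieu et al. [4] introduced step sizes that do not require the Lipschitz constant. To solve (2) with $F$ Lipschitzian and strongly monotone, Hieu and Moudafi [5] added a vanishing term $\alpha_nFw_n$ to both steps. Jiang et al. [6] allowed $F$ to be hemicontinuous and generalized Lipschitzian, in a subgradient extra-gradient method with multi-step inertia.

In 2022, Wang, Gao and Jiang [7] combined these features in Algorithm 1 below and proved its strong convergence. Their proof compares $w_n$ with the solution $w_{\alpha_n}$ of the variational inequality for $A+\alpha_nF$. It imports from [6] the boundedness, a continuity estimate and the convergence of the path $\alpha\mapsto w_\alpha$. It then controls the motion of this target with three auxiliary constants and an energy whose weights depend on $n$. Their hypotheses include

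$$\sum_{n=1}^\infty\alpha_n^2<\infty,\qquad \frac{\alpha_{n+1}-\alpha_n}{\alpha_n^2}\to0,\qquad\sum_{n=1}^\infty\sigma_{i,n}<\infty,\qquad\mu<\sqrt2-1, \tag{3}$$

where $\sigma_{i,n}$ bounds the $i$th inertial term and $\mu$ is the step-size constant.

For other algorithms, a direct comparison with $w^*$ along a suitable subsequence goes back to Maingé [8]; see also [9,10]. Such proofs usually begin by showing that the iterates are bounded, often through the contraction property of $I-tF$, which may fail when $F$ is not Lipschitzian. Among more recent works, Semenov and Kharkov [11] prove strong convergence of a Halpern-regularized operator extrapolation method. The papers [12,13] obtain rates and weak convergence of averages for hierarchical problems, under geometric or compactness assumptions. These works concern different iterations and do not give the theorem of [7].

In this article, we prove that theorem by a direct comparison with $w^*$. We choose a subsequence along which a fixed energy decreases by at most $o(\alpha_n)$ per step. Along it, a single inequality gives boundedness, then feasibility of a weak limit, and then strong convergence. No case distinction is needed. The conditions (3) are replaced by $\alpha_n\to0$ and $\mu<1/2$.

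The tools themselves are known. The subsequence strategy follows [8–10], and the selection lemma is essentially the contrapositive of [14, Lemma 3.4]. The one-step estimate is of the usual type for Popov's method [2,3], for which the constant $1/2$ appears in [15]. Our contribution is to arrange these tools so that the regularization path and the separate boundedness argument are both unnecessary.

Section 2 collects the definitions and four standard facts. Section 3 states the algorithm and proves the theorem. Section 4 shows that neither remaining condition on $\alpha_n$ can be dropped, and Section 5 concludes.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence.

**Definition 1.** Let $G:\mathcal H\to\mathcal H$ and $L,\eta>0$. The mapping $G$ is called

1. *monotone on $\mathcal C$* if $\langle Gx-Gy,x-y\rangle\ge0$ for all $x,y\in\mathcal C$;
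2. *$\eta$-strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in\mathcal H$;
3. *$L$-Lipschitzian* if $\|Gx-Gy\|\le L\|x-y\|$ for all $x,y\in\mathcal H$;
4. *$L$-generalized Lipschitzian* if $\|Gx-Gy\|\le L(\|x-y\|+1)$ for all $x,y\in\mathcal H$;
5. *hemicontinuous* if $G(x+th)\rightharpoonup Gx$ as $t\to0$, for all $x,h\in\mathcal H$.

**Lemma 1** ([16]). *Let $K\subset\mathcal H$ be nonempty, closed and convex. The metric projection $P_K$ is $1$-Lipschitzian. Moreover, $q=P_Kx$ if and only if $q\in K$ and $\langle x-q,y-q\rangle\le0$ for all $y\in K$.*

**Lemma 2** (Minty [17]). *If $A$ is continuous and is monotone on $\mathcal C$, then*

$$\mathrm{VI}(A,\mathcal C)=\{x\in\mathcal C:\langle Ay,y-x\rangle\ge0\ \text{ for all } y\in\mathcal C\}.$$

*In particular, this set is closed and convex.*

**Proof.** Monotonicity gives the inclusion "$\subset$". For the converse, take $y=x+t(v-x)$ with $v\in\mathcal C$ and $0<t\le1$, divide by $t$, and let $t\to0$. $\square$

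The next classical theorem is used only to ensure that the point $w^*$ exists and is unique.

**Lemma 3** (Browder [18], Hartman and Stampacchia [19]). *If $F:\mathcal H\to\mathcal H$ is hemicontinuous and strongly monotone, and $K\subset\mathcal H$ is nonempty, closed and convex, then $\mathrm{VI}(F,K)$ consists of exactly one point.*

**Lemma 4** (cf. [14]). *Let $a_n\ge0$ and $t_n>0$, with $\sum_nt_n=\infty$ and $\limsup_n a_n>\varepsilon>0$. Then there are indices $n_1<n_2<\cdots$ such that*

$$a_{n_j+1}>\varepsilon\quad\text{and}\quad a_{n_j+1}>a_{n_j}-\frac{t_{n_j}}{j}\qquad(j\ge1).$$

**Proof.** It suffices to show that, for each $j$, arbitrarily large indices satisfy both inequalities. Otherwise, $a_{n+1}\le\max\{\varepsilon,a_n-t_n/j\}$ for all $n$ from some $m$ on. By induction,

$$a_{n+1}\le\max\{\varepsilon,\ a_m-(t_m+\dots+t_n)/j\}.$$

The right side equals $\varepsilon$ for large $n$, which contradicts $\limsup_n a_n>\varepsilon$. $\square$

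## 3. Main Results

Fix a positive integer $N$. We work under the following conditions.

- **(C₁)** $A$ is $k$-Lipschitzian on $\mathcal H$ and monotone on $\mathcal C$.
- **(C₂)** $F$ is hemicontinuous, $\beta$-generalized Lipschitzian and $\gamma$-strongly monotone on $\mathcal H$.
- **(C₃)** $\mathrm{VI}(A,\mathcal C)\ne\emptyset$.
- **(C₄)** $\alpha_n>0$, $\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n=\infty$.
- **(C₅)** $\sigma_{i,n}>0$ and $\sigma_{i,n}/\alpha_n\to0$ for $i=1,\dots,N$.

By Lemmas 2 and 3, HVIP (2) has a unique solution $w^*$.

---

**Algorithm 1** (Wang, Gao and Jiang [7]).

**Initialization.** Choose $\lambda_0,\lambda_1,\alpha_0>0$, $\mu\in(0,\frac12)$, $\theta_1,\dots,\theta_N\ge0$ and $w_0,z_0,u_0\in\mathcal H$. Put $w_1=P_{\mathcal C}[u_0-\lambda_0(Az_0+\alpha_0Fu_0)]$. For $n=1,2,\dots$, perform the following steps.

**Step 1.** Put

$$u_n=w_n+\sum_{i=1}^{\min\{N,n\}}\theta_{i,n}(w_{n+1-i}-w_{n-i}),$$

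where $\theta_{i,n}=\min\{\theta_i,\ \sigma_{i,n}/\|w_{n+1-i}-w_{n-i}\|\}$ if $w_{n+1-i}\neq w_{n-i}$, and $\theta_{i,n}=\theta_i$ otherwise.

**Step 2.** Put

$$\begin{aligned}
z_n&=P_{\mathcal C}[u_n-\lambda_n(Az_{n-1}+\alpha_nFu_n)],\\
T^n&=\{w\in\mathcal H:\langle u_n-\lambda_n(Az_{n-1}+\alpha_nFu_n)-z_n,\,w-z_n\rangle\le0\},\\
w_{n+1}&=P_{T^n}[u_n-\lambda_n(Az_n+\alpha_nFu_n)].
\end{aligned}$$

**Step 3.** Put $\lambda_{n+1}=\min\{\lambda_n,\ \mu\|z_n-z_{n-1}\|/\|Az_n-Az_{n-1}\|\}$ if $Az_n\ne Az_{n-1}$, and $\lambda_{n+1}=\lambda_n$ otherwise.

---

**Remark 1.** These are the recursions of [7], with the steps regrouped. The hypotheses there are (C₁)–(C₅) together with (3), so Theorem 1 below contains [7, Theorem 1] in full.

We use the notation

$$t_n=\lambda_n\alpha_n,\qquad s_n=\|u_n-w_n\|,\qquad\rho_n=\|u_n-w^*\|,$$

and define the energy $E_n$ and the residual $R_n\ge0$ by

$$E_n=\|w_n-w^*\|^2+\|w_n-z_{n-1}\|^2,\qquad R_n^2=\|u_n-z_n\|^2+\|u_n-z_{n-1}\|^2.$$

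By Step 3 and (C₁), the sequence $\{\lambda_n\}_{n\ge1}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/k\}>0$. By Step 1, $s_n\le\sum_{i=1}^N\sigma_{i,n}$. Hence (C₄) and (C₅) give

$$\frac{\lambda_n}{\lambda_{n+1}}\to1,\qquad t_n\to0,\qquad\sum_{n=1}^\infty t_n=\infty,\qquad\frac{s_n}{t_n}\to0. \tag{4}$$

**Lemma 5.** *Assume (C₁)–(C₅), and fix $\delta\in(0,1-4\mu^2)$. For all large $n$,*

$$E_{n+1}+\delta R_n^2\le\rho_n^2+\|u_n-z_{n-1}\|^2+2t_n\langle Fu_n,w^*-z_n\rangle. \tag{5}$$

**Proof.** Let $g_n=\lambda_n(Az_n+\alpha_nFu_n)$ and $\Delta_n=\lambda_n(Az_n-Az_{n-1})$. By Step 3, (4) and $\|z_n-z_{n-1}\|^2\le2R_n^2$, for large $n$ we have

$$2\|\Delta_n\|^2\le4\mu^2\frac{\lambda_n^2}{\lambda_{n+1}^2}R_n^2\le(1-\delta)R_n^2. \tag{6}$$

Lemma 1 and the definition of $T^n$ show that $w^*\in\mathcal C\subset T^n$ and

$$z_n=P_{T^n}(u_n-g_n+\Delta_n),\qquad w_{n+1}=P_{T^n}(u_n-g_n).$$

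Therefore $\|w_{n+1}-z_n\|\le\|\Delta_n\|$, and

$$\langle u_n-g_n-w_{n+1},w^*-w_{n+1}\rangle\le0,\qquad\langle u_n-g_n+\Delta_n-z_n,w_{n+1}-z_n\rangle\le0.$$

Adding these two inequalities gives

$$\langle u_n-w_{n+1},w^*-w_{n+1}\rangle+\langle u_n-z_n,w_{n+1}-z_n\rangle\le\langle g_n,w^*-z_n\rangle+\|\Delta_n\|^2.$$

By the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, twice the left side equals $E_{n+1}-\rho_n^2+\|u_n-z_n\|^2$. Since $z_n\in\mathcal C$, Lemma 2 gives $\langle Az_n,w^*-z_n\rangle\le0$. With (6), we obtain

$$E_{n+1}-\rho_n^2+\|u_n-z_n\|^2\le2t_n\langle Fu_n,w^*-z_n\rangle+(1-\delta)R_n^2,$$

which is (5). $\square$

**Theorem 1.** *Under (C₁)–(C₅), the sequence $\{w_n\}$ of Algorithm 1 converges strongly to the unique solution $w^*$ of HVIP (2).*

**Proof.** We show that $E_n\to0$. First we bound the right side of (5). The inequality $\|u_n-y\|^2\le\|w_n-y\|^2+2s_n\|u_n-y\|$, used with $y=w^*$ and $y=z_{n-1}$, gives

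$$\rho_n^2+\|u_n-z_{n-1}\|^2\le E_n+2s_n(\rho_n+R_n).$$

Strong monotonicity of $F$ gives

$$\langle Fu_n,w^*-z_n\rangle\le-\gamma\rho_n^2+\langle Fw^*,w^*-u_n\rangle+\|Fu_n\|R_n.$$

Put

$$D_n=\left(\rho_n^2+\frac{R_n^2}{t_n}\right)^{1/2},\qquad c=\min\{\delta,2\gamma\},\qquad M=\|Fw^*\|+\beta.$$

Then $\rho_n\le D_n$ and $R_n\le\sqrt{t_n}\,D_n$, and (C₂) gives $\|Fu_n\|\le M(1+D_n)$. Inserting these bounds into (5) and dividing by $t_n$, we get, for large $n$,

$$\frac{E_{n+1}-E_n}{t_n}+cD_n^2\le2\langle Fw^*,w^*-u_n\rangle+\eta_n(1+D_n)^2, \tag{7}$$

where $\eta_n=2M\sqrt{t_n}+2(1+\sqrt{t_n})s_n/t_n$. By (4), $\eta_n\to0$.

Suppose that $\limsup_nE_n>\varepsilon>0$. By Lemma 4 and (7), there is a subsequence $n=n_j$ along which $E_{n+1}>\varepsilon$ and

$$cD_n^2\le2\langle Fw^*,w^*-u_n\rangle+\eta_n(1+D_n)^2+o(1). \tag{8}$$

From now on, $n$ runs through this subsequence.

The inner product in (8) is at most $\|Fw^*\|D_n$, and $\eta_n\to0$, so (8) forces $D_n$ to be bounded. Hence $u_n$ and $Fu_n$ are bounded, and $R_n\le\sqrt{t_n}\,D_n\to0$. After passing to a further subsequence, $u_n\rightharpoonup x$ for some $x$. Then also $z_n\rightharpoonup x$, and $x\in\mathcal C$ because $\mathcal C$ is weakly closed.

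For $y\in\mathcal C$, monotonicity of $A$ and Lemma 1, applied to the definition of $z_n$, give

$$\langle Ay,y-z_n\rangle\ge\langle Az_n,y-z_n\rangle\ge\Big\langle Az_n-Az_{n-1}-\alpha_nFu_n+\frac{u_n-z_n}{\lambda_n},\ y-z_n\Big\rangle.$$

The right side tends to $0$, since $R_n\to0$, $\alpha_n\to0$, $A$ is Lipschitzian and $\inf_n\lambda_n>0$. Thus $\langle Ay,y-x\rangle\ge0$ for all $y\in\mathcal C$, and $x\in\mathrm{VI}(A,\mathcal C)$ by Lemma 2.

Now (8) and (2) yield

$$c\limsup D_n^2\le2\langle Fw^*,w^*-x\rangle\le0.$$

So $\rho_n\to0$, and (5) gives

$$E_{n+1}\le\rho_n^2+R_n^2+2t_n\|Fu_n\|(\rho_n+R_n)\to0.$$

This contradicts $E_{n+1}>\varepsilon$. Therefore the whole sequence $E_n$ tends to $0$, and $w_n\to w^*$. $\square$

## 4. Examples

Condition (C₄) admits $\alpha_n=(n+1)^{-q}$ for every $q\in(0,1]$, whereas (3) restricts $q$ to $(\frac12,1)$. Two exact computations show that neither $\sum_n\alpha_n=\infty$ nor $\alpha_n\to0$ can be removed from Theorem 1. In both, $\mathcal H=\mathcal C=\mathbb R$ and $\theta_i=0$, so that $u_n=w_n$ and $T^n=\mathbb R$.

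**Example 1.** Let $A=0$ and $F=I$, so that $w^*=0$. Take $\lambda_1=1$ and initial data with $w_1=1$. Then $w_{n+1}=(1-\alpha_n)w_n$. The choice $\alpha_n=1/(n+1)$, which (3) excludes, gives $w_n=1/n\to w^*$. The summable choice $\alpha_n=1/(n+1)^2$ gives $w_n=(n+1)/(2n)\to\frac12\neq w^*$.

**Example 2.** Let $Aw=w$ and $Fw=w-1$, so that again $w^*=0$. Take $\lambda_1=\mu=\frac14$. Then $\lambda_n=\frac14$ for all $n\ge1$, and Step 2 gives

$$3z_n+z_{n-1}=4w_{n+1},\qquad\alpha_n(1-w_n)=z_n+4(w_{n+1}-w_n).$$

If $w_n\to w^*$, the first identity forces $z_n\to0$, and the second then forces $\alpha_n\to0$.

## 5. Conclusions

We have given a short proof of the strong convergence theorem of [7] under (C₁)–(C₅). First, the iterates are compared with $w^*$ itself through an energy with constant weights, so no property of the regularized solutions is needed. Second, the inertial terms and the lack of Lipschitz continuity of $F$ enter only through the single error term in (7), and boundedness is needed only along the chosen subsequence. Third, the first three conditions in (3) are reduced to $\alpha_n\to0$, and the range of $\mu$ grows from $(0,\sqrt2-1)$ to $(0,\frac12)$. The argument gives no rate of convergence.
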